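\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}

\title{Optimal Confidence Certificates for Randomized Smoothing\\ from Independent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CDF certificate of Kumar, Levine, Feizi and Goldstein bounds the confidence of a Gaussian-smoothed classifier over an $\ell_2$ ball, using the scores of independent noisy copies of an input in $\R^d$. It ignores where those copies lie. We use the same samples, together with their locations, to construct a certificate of each order $k\ge1$. It has the same failure probability as the CDF certificate, is never smaller, and approaches its limiting value with $O(d^{1-1/k})$ samples. In this limit, order two improves on the CDF certificate whenever that certificate is not exact, and it subsumes the known gradient-based $\ell_2$ certificates. Order three can enlarge the certified radius by an unbounded factor over all of them. We also prove that the hierarchy is locally minimax optimal: no sound method improves on order $k$ with $o(d^{k/(k+1)})$ independent samples. The resulting sample complexities of certification are $\Theta(1),\Theta(d^{1/2}),\Theta(d^{2/3}),\dots$ and $\Theta(d)$, and each of them occurs.
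\end{abstract}

\section{Introduction}
Small changes to the input of a neural network can change its prediction~\cite{szegedy}. Randomized smoothing protects against such changes by averaging the network over Gaussian noise~\cite{lecuyer,cohen}. Its guarantees are computed from independent noisy copies of the input and require no knowledge of the architecture.

Kumar et al.~\cite{kumar} extended these guarantees from labels to confidence scores. Their main theorem turns the empirical distribution of the scores into a lower bound on the smoothed score throughout a ball. The bound is tight if only this distribution is known. The worst case is a staircase that descends along the direction of the attack.

The sampling procedure, however, also produces the noise vectors, and these can show that the classifier is not a staircase. The difficulty is the dimension. An ImageNet input has about $150{,}000$ coordinates, while a typical certificate uses $100{,}000$ samples. With far fewer samples than coordinates, even the gradient of the smoothed score cannot be estimated accurately as a vector.

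In this work, we determine how much can be certified from such a sample. We place derivatives of the smoothed score distribution on the vertices of a tree and contract them along its edges. For a tree with $k$ vertices, the resulting number can be estimated from $O(d^{1-1/k})$ samples. Minimizing the confidence over all classifiers consistent with the estimates gives our certificate of order $k$ (Theorem~\ref{thm:main}). It makes no assumption on the classifier and needs no additional evaluations of it.

We then show that these numbers are all that the sample reliably reveals. With $o(d^{k/(k+1)})$ samples, no sound method can beat order $k$ on all rotations and small perturbations of a given classifier (Theorem~\ref{thm:tight}). For classifiers that depend on a fixed number of unknown directions, this gives the sample complexity of certification up to constant factors (Theorem~\ref{thm:rates}).

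{\bf Related work:} The closest results add a gradient norm to the certificate. Mohapatra et al.~\cite{mohapatra} and Levine et al.~\cite{levine} do so for hard votes, and Zhang and Frank~\cite{zhang} combine the mean, variance and gradient norm of a real-valued score. All these quantities come from trees with at most two vertices. The idea of minimizing over all classifiers with prescribed higher derivatives is due to~\cite{mohapatra}, who give estimators for the first order only. Dipole smoothing~\cite{levine}, double sampling~\cite{li} and the method of~\cite{ettedgui} change how the classifier is queried, and our lower bounds do not apply to such methods.

Several of our tools come from other areas. Half-spaces can be tested with roughly $\sqrt d$ Gaussian samples by estimating a gradient norm~\cite{balcan}. Kong and Valiant~\cite{kong} estimate learnability from sublinear samples using path-shaped statistics, and our estimator is a tree-shaped version of theirs. Tree polynomials govern low-degree estimation in spiked matrix models~\cite{montanari}, and chains of successively discoverable subspaces appear in work on multi-index models~\cite{troiani,damian}. Our lower bound uses replicas and the cavity method~\cite{talagrand}, and the energy increment argument of Frieze and Kannan~\cite{frieze}.

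\section{Background and Notation}
Fix an input $x\in\R^d$ and a class, and let $f:\R^d\to[0,1]$ be the score of that class. Other bounded measures of confidence, such as the margin, can be rescaled to this range, and upper bounds follow by considering $1-f$. The smoothed score is $\bar f(x')=\E f(x'+\sigma Z)$, where $Z$ always denotes a standard Gaussian vector. We seek a lower bound on $\bar f(x')$ for $\norm{x'-x}\le R$, and put $r=R/\sigma>0$.

Fix thresholds $0=s_0<s_1<\dots<s_n\le1$ before sampling. The \emph{level} of $Z$ is the largest $Y$ with $s_Y\le f(x+\sigma Z)$. The data are $m$ independent copies $(Z_i,Y_i)$ of $(Z,Y)$. Let $\pi_j=\PP(Y\ge j)$, let $\hat\pi_j$ be its empirical frequency, and set $\underline\pi_j=\big(\hat\pi_j-\sqrt{\ln(2/\alpha)/(2m)}\big)_+$. Theorem~2 of~\cite{kumar} states that, with probability at least $1-\alpha$,
\begin{equation}\label{eq:cdf}
\bar f(x')\ \ge\ \hat C_{\rm cdf}:=\sum_{j=1}^n(s_j-s_{j-1})\,\Phi\big(\Phi^{-1}(\underline\pi_j)-r\big)
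\end{equation}
throughout the ball, where $\Phi$ is the standard Gaussian CDF.

We describe a classifier by its \emph{profile} $p_y(z)=\PP(Y=y\mid Z=z)$. In general, a profile on $\R^q$ is any measurable map from $\R^q$ to probability vectors on $\{0,\dots,n\}$. Thus base classifiers may be randomized, as in~\cite{cohen}. With $L_v(z)=e^{\langle v,z\rangle-\norm v^2/2}$, define
\[
\bar p_y(v)=\E p_y(Z+v)=\E[p_y(Z)L_v(Z)],\qquad S_p(v)=\sum_ys_y\bar p_y(v),\qquad W(p)=\min_{\norm v\le r}S_p(v).
\]
The number $W(p)$ is the true worst-case confidence of the rounded score. It is at most the minimum of $\bar f$ over the ball, and differs from that minimum by at most the largest gap in $s_0,\dots,s_n,1$. A \emph{certifier} is any function of the data, possibly randomized. It is \emph{sound} if, for every profile $p$ on $\R^d$, its output exceeds $W(p)$ with probability at most $\alpha$.

Let $H_j(z)=\nabla_v^jL_v(z)|_{v=0}$ be the $j$th Hermite tensor, and put
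\[
A_{y,j}(p)=\E[p_y(Z)H_j(Z)]=\nabla^j\bar p_y(0).
\]
Tensors carry the Frobenius norm, and $L^2$ refers to Gaussian measure. Orthogonality of Hermite polynomials gives the first inequality below for every tensor $D$ of order $j$. The second follows by duality.
\begin{equation}\label{eq:hermite}
\E\langle D,H_j(Z)\rangle^2\le j!\norm D^2,\qquad \norm{\E[\phi(Z)H_j(Z)]}^2\le j!\,\E\phi(Z)^2.
\end{equation}
In particular, $\bar p_y$ and $S_p$ are $1$-Lipschitz. A \emph{frame} is a $d\times q$ matrix with orthonormal columns. We freely rotate profiles and pad them with coordinates that they ignore. Neither operation changes $W$ or the tree statistics defined below.

\section{Certifying Confidence from Sample Locations}
Consider a score that is $0$ on the slab $0<z_1<1$ and $1$ elsewhere. No shift can put Gaussian mass more than $2\Phi(1/2)-1<0.39$ on the slab, so the smoothed score exceeds $0.61$ everywhere. Yet the scores have the same distribution as those of a half-space of mass about $0.66$. Even with unlimited data, \eqref{eq:cdf} certifies confidence $1/2$ only up to $R\approx0.41\sigma$. The gradient norm rules out the half-space, but still gives a finite radius. One more number, the curvature of the smoothed score along its gradient, identifies the slab up to rotation. We can estimate this number with far fewer samples than we would need to find the direction of the gradient.

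We first give a simple method that needs a number of samples proportional to $d$. We then present the certificate that works with fewer.

\subsection{A baseline method using half-spaces}
The sets $\{L_v>t\}$ are half-spaces. We can therefore replace the confidence band behind~\eqref{eq:cdf} with one that holds over all half-spaces. Write $\hat\PP$ for the empirical distribution of the data. The following consequence of the Vapnik--Chervonenkis inequality is proved in Appendix~\ref{app:base}.

\begin{theorem}\label{thm:base}
Let $m\ge d+1$ and $\epsilon^2=\frac{32}m\big((d+1)\ln\frac{em}{d+1}+\ln\frac{8n}\alpha\big)$. With probability at least $1-\alpha$,
\[
W(p)-\sqrt{8\epsilon e^{r^2}}\ \le\ \inf_{\norm v\le r}\sum_{j=1}^n(s_j-s_{j-1})\int_0^\infty\big(\hat\PP(Y\ge j,\,L_v(Z)>t)-\epsilon\big)_+dt\ \le\ W(p).
\]
\end{theorem}

\subsection{Proposed certificate}
Let $\T_k$ be the finite set of trees with at most $k$ vertices in which each vertex $i$ is labelled by a level $y_i$. For $T\in\T_k$, place the symmetric tensor $A_{y_i,\deg i}(p)$ at vertex $i$ and contract one pair of indices along each edge. The result is the \emph{tree statistic} $t_T(p)$. A single vertex, an edge and a path on three vertices give
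\[
\PP(Y=y),\qquad\nabla\bar p_y(0)^\top\nabla\bar p_{y'}(0),\qquad\nabla\bar p_y(0)^\top\nabla^2\bar p_{y'}(0)\,\nabla\bar p_{y''}(0).
\]
These numbers can be computed from the leaves upward. If a rooted labelled tree $\tau$ has root label $y$ and branches $\tau_1,\dots,\tau_j$, define a vector $u_\tau$ recursively by the first formula below. Then the second formula holds.
\begin{equation}\label{eq:rec}
u_\tau=A_{y,j+1}[u_{\tau_1},\dots,u_{\tau_j},\,\cdot\,],\qquad t_\tau=A_{y,j}[u_{\tau_1},\dots,u_{\tau_j}].
\end{equation}
Also, $\langle u_\tau,u_{\tau'}\rangle$ is the statistic of the tree obtained by joining the two roots with an edge. We write $|\tau|$ for the number of vertices.

To estimate the statistics, put $B=\lceil8\ln(2|\T_k|/\alpha)\rceil$ and $M=\lfloor m/(kB)\rfloor$. Split the data into $B$ groups, each with $k$ blocks of $M$ samples. Within a group, give each vertex of $T$ its own block, replace its tensor $A_{y,j}$ by the block average of $\mathbf 1\{Y=y\}H_j(Z)$, and contract. Let $\hat t_T$ be the median of the $B$ results. Our error allowance $\eta$ is given by
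\begin{equation}\label{eq:eta}
\eta^2=4(k-1)!\,\frac{(1+d/M)^k-1}d\ \le\ 2^{k+2}(k-1)!\,\max\Big\{\frac1M,\frac{d^{k-1}}{M^k}\Big\}.
\end{equation}
For fixed $k,n,\alpha$, it tends to zero as $m/d^{1-1/k}\to\infty$.

Let $q_k$ be one plus the number of rooted labelled trees with at most $k/2$ vertices. It does not depend on $d$. With $g$ ranging over profiles on $\R^{q_k}$, the \emph{certificate of order $k$} is
\begin{equation}\label{eq:cert}
\hat C_k=\min\big\{W(g):\ |t_T(g)-\hat t_T|\le\eta\ \text{ for all }T\in\T_k,\quad\pi_j(g)\ge\underline\pi_j\ \text{ for all }j\big\}.
\end{equation}
If no profile is feasible, we set $\hat C_k=\hat C_{\rm cdf}$. The population versions are
\[
C_k(p;\epsilon)=\min\big\{W(g):\ |t_T(g)-t_T(p)|\le\epsilon\ \text{ for all }T\in\T_k\big\},\qquad C_k(p)=C_k(p;0).
\]
They depend on $p$ and $d$ only through the tree statistics.

\begin{theorem}\label{thm:main}
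Let $k\ge1$, $\alpha\in(0,1)$ and $m\ge kB$. Let $f$ be any base classifier, with profile $p$.
\begin{enumerate}
\item[(a)] For every sample, $\hat C_k\ge\hat C_{\rm cdf}$.
\item[(b)] With probability at least $1-\alpha$, simultaneously for all $R$ and all $\norm{x'-x}\le R$,
\[
\bar f(x')\ \ge\ W(p)\ \ge\ \hat C_k\ \ge\ C_k(p;2\eta).
\]
Moreover, $C_k(p;\epsilon)$ increases to $C_k(p)$ as $\epsilon\downarrow0$.
\item[(c)] We have $C_1(p)\le C_2(p)\le\dots\le W(p)$, and $C_1(p)$ is the bound~\eqref{eq:cdf} with the exact probabilities $\pi_j$. If $C_1(p)<W(p)$, then $C_1(p)<C_2(p)$.
\end{enumerate}
\end{theorem}

Order $k$ becomes usable at about $d^{(k-1)/k}$ samples, and order $k+1$ at about $d^{k/(k+1)}$. The next theorem shows that nothing better becomes available in between.

\begin{theorem}\label{thm:tight}
For all $k,n,r$ and $\delta\in(0,1)$ there is a $\kappa>0$ with the following property. For every $d$ and every profile $p$ on $\R^d$, there is a profile $p'$ on $\R^d$ such that:
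\begin{enumerate}
\item[(a)] $|\bar p'_y(v)-\bar p_y(v)|\le\delta$ for all $y$ and all $\norm v\le r$.
\item[(b)] Every sound certifier with $1\le m\le\kappa d^{k/(k+1)}$ samples, run on a uniformly random rotation of $p'$, outputs more than $C_k(p)+\delta$ with probability at most $\alpha+\delta$.
\end{enumerate}
\end{theorem}

A statement of this kind has to involve a family of classifiers. A certifier could have one deterministic classifier built in, check that the samples agree with it, and report nearly its true worst case.

\textbf{Computing the certified radius}\quad The feasible set in~\eqref{eq:cert} does not depend on $R$, so $\hat C_k$ is nonincreasing in $R$ and the radius can be found by bisection. By~\eqref{eq:rec}, each $\hat t_T$ costs $O_k(md)$ operations, since $H_{j+1}(z)[u_1,\dots,u_j,\cdot]$ is a combination of $z,u_1,\dots,u_j$ whose coefficients are polynomials in their inner products. The size of problem~\eqref{eq:cert} does not depend on $d$ or $m$, but we do not claim that it can be solved efficiently in $n$ and $k$.

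At order two there is a simple relaxation. Let $\Gamma_{yy'}=\langle A_{y,1},A_{y',1}\rangle$ and $\xi\sim\mathcal N(0,1)$. For all $\mu,\nu\in\R^{n+1}$,
\begin{equation}\label{eq:dual}
W(p)\ \ge\ \sum_y\mu_y\PP(Y=y)-\sqrt{\nu^\top\Gamma\nu}+\E\min_y\big(s_ye^{r\xi-r^2/2}-\mu_y-\nu_y\xi\big).
\end{equation}
To see this, use a padding coordinate to lengthen the minimizing shift $v$ to norm $r$, and put $\xi=\langle v,Z\rangle/r$. Add and subtract $\mu_Y+\nu_Y\xi$ in $W(p)=\E[s_YL_v(Z)]$, and use $\E[\nu_Y\xi]\ge-\lVert\sum_y\nu_yA_{y,1}\rVert$. The right side of~\eqref{eq:dual} is concave in $(\mu,\nu)$ and involves only a one-dimensional integral.

\subsection{Proof of Theorem~\ref{thm:main}}
We first explain why $q_k$ dimensions suffice. For a subspace $V$ with orthogonal projection $\Pi$, let $p^V(z)=\E\,p(\Pi z+(I-\Pi)Z)$.

\begin{lemma}\label{lem:proj}
If $V$ contains $u_\tau(p)$ for all $|\tau|\le k/2$, then $t_T(p^V)=t_T(p)$ for all $T\in\T_k$. If $V$ also contains a shift attaining $W(p)$, then $W(p^V)=W(p)$. Hence some profile on $\R^{q_k}$ has the same $W$ and the same statistics on $\T_k$ as $p$.
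\end{lemma}
\begin{proof}
We have $\overline{p^V_y}(v)=\bar p_y(\Pi v)$, which gives the claim about $W$. It also shows that $A_{y,j}(p^V)$ is $A_{y,j}(p)$ with $\Pi$ applied to every argument. By induction, $u_\tau(p^V)=u_\tau(p)$ for $|\tau|\le k/2$. Every tree has a vertex whose removal leaves components of at most half its size. Root $T$ there and apply~\eqref{eq:rec}.
\end{proof}

Profiles on $\R^{q_k}$ form a weakly compact subset of $L^2$. The maps $t_T$ and $\pi_j$ are weakly continuous, being polynomials in finitely many bounded linear functionals. So is $W$, because $\{L_v:\norm v\le r\}$ is compact in $L^2$. All our minima are therefore attained. A weak limit point of minimizers for $C_k(p;\epsilon)$ as $\epsilon\downarrow0$ is feasible for $C_k(p)$. This proves the last sentence of (b).

\emph{Part (a).} We use the Neyman--Pearson lemma in the following form. Let $e$ be a unit vector, $\pi\in(0,1)$, and $\chi$ a strictly increasing integrable function. Among $[0,1]$-valued functions $G$ with mean $\pi$, the quantity $\E[G(Z)\chi(\langle e,Z\rangle)]$ is minimized, uniquely up to null sets, by $G^*=\mathbf 1\{\langle e,z\rangle\le\Phi^{-1}(\pi)\}$. Indeed, $(G-G^*)(\chi-\chi(\Phi^{-1}(\pi)))\ge0$ pointwise. Taking $\chi$ exponential and $G_j=\sum_{y\ge j}g_y$ gives
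\begin{equation}\label{eq:np}
S_g(v)=\sum_j(s_j-s_{j-1})\E[G_jL_v]\ \ge\ \sum_j(s_j-s_{j-1})\Phi\big(\Phi^{-1}(\pi_j(g))-\norm v\big),
\end{equation}
as in~\cite{kumar}. Every feasible $g$ in~\eqref{eq:cert} thus has $W(g)\ge\hat C_{\rm cdf}$.

\emph{Part (b).} Fix $T$ and one group. Write the block average at vertex $i$ as $A_i+E_i$, where $A_i=A_{y_i,\deg i}(p)$. The $E_i$ are independent and centered. By~\eqref{eq:hermite}, the covariance operator of $E_i$ has norm at most $(\deg i)!/M$, and $\norm{A_i}^2\le(\deg i)!$. By multilinearity, the error of the group's estimate is
\[
\sum_{I\ne\emptyset}\Big\langle D_I,\bigotimes_{i\in I}E_i\Big\rangle,
\]
where $I$ ranges over sets of vertices. Here $D_I$ is the contraction of the $A_i$ with $i\notin I$, tensored with one identity matrix for each edge inside $I$. There are at most $|I|-1$ such edges, so Cauchy--Schwarz gives $\norm{D_I}^2\le d^{|I|-1}\prod_{i\notin I}(\deg i)!$. Different terms are uncorrelated. The mean squared error is therefore at most
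\[
\prod_i(\deg i)!\sum_{I\ne\emptyset}\frac{d^{|I|-1}}{M^{|I|}}\ \le\ (k-1)!\,\frac{(1+d/M)^k-1}d=\frac{\eta^2}4.
\]
For $|T|\ge2$ we used $\sum_i(\deg i-1)=|T|-2$ and $(a+1)!(b+1)!\le(a+b+1)!$.

Each group errs by more than $\eta$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}\le\alpha/(2|\T_k|)$. Next, the one-sided Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart} gives $\PP(\max_j(\hat\pi_j-\pi_j)>\epsilon)\le e^{-2m\epsilon^2}$ whenever the right side is at most $1/2$. So the bounds $\pi_j\ge\underline\pi_j$ fail with probability at most $\alpha/2$.

With probability at least $1-\alpha$, none of these failures occurs. This event does not depend on $R$. On it, the profile from Lemma~\ref{lem:proj} is feasible in~\eqref{eq:cert}, so $\hat C_k\le W(p)$. Every feasible profile has statistics within $2\eta$ of those of $p$, so $\hat C_k\ge C_k(p;2\eta)$.

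\emph{Part (c).} By Lemma~\ref{lem:proj}, the minimum defining $C_k(p)$ may be taken over profiles of all dimensions. This gives the chain of inequalities. The staircase attains equality in~\eqref{eq:np}, which identifies $C_1(p)$.

Suppose that $C_2(p)=C_1(p)$, and let $g$ and $v$ attain $C_2(p)$. We may assume that some $\pi_j$ lies in $(0,1)$, since otherwise $p$ is constant. Equality in~\eqref{eq:np} forces $v=re$ for a unit vector $e$, and $G_j=\mathbf 1\{\langle e,z\rangle\le\Phi^{-1}(\pi_j)\}$ for all $j$. Thus $\E[G_jZ]=-\Phi'(\Phi^{-1}(\pi_j))e$. Put $P_j=\sum_{y\ge j}p_y$. Since the edge statistics agree, the vectors $\E[P_jZ]$ have the same Gram matrix as the $\E[G_jZ]$. So they equal $-\Phi'(\Phi^{-1}(\pi_j))e'$ for a single unit vector $e'$. The uniqueness statement with $\chi(t)=t$ shows that $P_j=\mathbf 1\{\langle e',z\rangle\le\Phi^{-1}(\pi_j)\}$. Hence $p$ is a staircase and $W(p)=C_1(p)$. \qed

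\subsection{Proof of Theorem~\ref{thm:tight}}
For $\epsilon\in(0,1)$, define the regularized profile
\[
p^\epsilon_y(z)=(1-\epsilon)\,\E\,p_y\Big((1-\epsilon)z+\sqrt{1-(1-\epsilon)^2}\,Z\Big)+\frac\epsilon{n+1}.
\]
It tends to $p_y$ in $L^2$ as $\epsilon\to0$. Its smoothed version is
\begin{equation}\label{eq:reg}
\overline{p^\epsilon_y}(v)=(1-\epsilon)\,\bar p_y((1-\epsilon)v)+\frac\epsilon{n+1},
\end{equation}
so regularization changes $W$, and each $\bar p_y$ on the ball, by at most $\epsilon(1+r)$.

For a profile $p$ on $\R^q$, let $\mathcal P_p$ be the law of the $m$ samples when a uniformly random frame $U$ is drawn once and the profile $z\mapsto p(U^\top z)$ is used on $\R^d$. The following lemma is the main step. We prove it in Appendix~\ref{app:tv}.

\begin{lemma}\label{lem:tv}
Let $k\in\{1,2,\dots,\infty\}$, and let $p,g$ be profiles on $\R^q$ whose statistics agree on all trees with at most $k$ vertices. For all $d\ge q$ and $m\ge1$,
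\[
\mathrm{TV}(\mathcal P_{p^\epsilon},\mathcal P_{g^\epsilon})\le C\sqrt{m/d^{k/(k+1)}},
\]
where $C$ depends only on $q,n,k,\epsilon$. For $k=\infty$, the exponent $k/(k+1)$ is read as $1$.
\end{lemma}

To apply the lemma, we approximate $p$ by a profile of bounded dimension. Start with the span $V$ of the $u_\tau(p)$ with $|\tau|\le k/2$. Suppose that $|\bar p_y(v)-\overline{p^V_y}(v)|>\delta/2$ for some $y$ and some $\norm v\le r$. Put $V'=V+\R v$, so that $\overline{p^{V'}_y}(v)=\bar p_y(v)$. Since $\E L_v^2\le e^{r^2}$, Cauchy--Schwarz gives $\E(p^{V'}_y-p^V_y)^2>\delta^2e^{-r^2}/4$. Replacing $V$ by $V'$ therefore raises $\sum_y\E(p^V_y)^2$ by at least this amount. The sum never exceeds $1$, so the process stops with
\[
\dim V\le q:=q_k+\lceil4e^{r^2}/\delta^2\rceil.
\]
Take $\kappa<1/q$, so that (b) is vacuous unless $d\ge q$. Set $\epsilon=\delta/(2+2r)$ and $p'=(p^V)^\epsilon$. Then (a) holds.

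Let $g$ attain $C_k(p)$, and regard $p^V$ and $g$ as profiles on $\R^q$. By Lemma~\ref{lem:proj}, their statistics agree on $\T_k$. We have $W(g^\epsilon)\le C_k(p)+\delta$, so under $\mathcal P_{g^\epsilon}$ a sound certifier exceeds $C_k(p)+\delta$ with probability at most $\alpha$. A random rotation of $p'$ produces the law $\mathcal P_{(p^V)^\epsilon}$. By Lemma~\ref{lem:tv}, the probability under this law is at most $\alpha+C\sqrt\kappa$. Choosing $\kappa\le(\delta/C)^2$ proves (b). \qed

\section{Sample Complexity}
We now fix a profile $p$ on $\R^q$ and a target confidence $c$, and let the ambient dimension grow. Call a profile $p'$ on $\R^d$ a \emph{$\delta$-copy} of $p$ if $\E\sum_y|p'_y(Z)-p_y(U^\top Z)|\le\delta$ for some frame $U$. Let $m^*(d)$ be the least $m\ge1$ for which some sound certifier outputs at least $c$, with probability at least $1-\alpha$, on every $\delta$-copy. Write $C_\infty(p)=\lim_kC_k(p)$.

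\begin{theorem}\label{thm:rates}
Fix $p,r,c$ and $\alpha\in(0,1/2)$. For every sufficiently small $\delta>0$, as $d\to\infty$,
\[
m^*(d)=\begin{cases}
\Theta(1)&\text{if }c<C_1(p),\\
\Theta(d^{1-1/k})&\text{if }C_{k-1}(p)<c<C_k(p),\quad k\ge2,\\
\Theta(d)&\text{if }C_\infty(p)<c<W(p).
\end{cases}
\]
\end{theorem}
\begin{proof}
\emph{Upper bounds.} By~\eqref{eq:hermite}, each tensor of a $\delta$-copy $p'$ is within $\sqrt{j!\,\delta}$ of the corresponding tensor of $p(U^\top\cdot)$. By multilinearity, the statistics of $p'$ and $p$ on $\T_k$ differ by $O_k(\sqrt\delta)$. If $c<C_k(p)$, choose $\eta_0>0$ with $C_k(p;3\eta_0)>c$, and take $\delta$ so small that these differences are at most $\eta_0$. By~\eqref{eq:eta}, $O(d^{1-1/k})$ samples give $\eta\le\eta_0$. Theorem~\ref{thm:main} then gives $\hat C_k\ge C_k(p';2\eta_0)\ge C_k(p;3\eta_0)>c$ with probability at least $1-\alpha$. If we only have $c<W(p)$, we use $|W(p')-W(p)|\le(\delta e^{r^2})^{1/2}$ and Theorem~\ref{thm:base}, with $m$ a large multiple of $d$.

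\emph{Lower bounds.} Let $c>C_j(p)$, where $j=k-1$ or $j=\infty$. There is a finite-dimensional profile $g$ with $W(g)=C_j(p)$ whose statistics match those of $p$ on trees with at most $j$ vertices. For finite $j$ this is the definition of $C_j$. For $j=\infty$, let $g^{(i)}$ attain $C_i(p)$. Its vectors $u_\tau$ with $|\tau|\le i/2$ have the same Gram matrix as those of $p$, so they span at most $q$ dimensions. By Lemma~\ref{lem:proj}, we may take every $g^{(i)}$ on $\R^{q+1}$. A weak limit point is the required $g$.

Pad $p$ and $g$ to a common dimension. Choose $\epsilon$ so that $W(g^\epsilon)<c$ and every $p^\epsilon(U^\top\cdot)$ is a $\delta$-copy of $p$. A successful sound certifier outputs at least $c$ with probability at least $1-\alpha$ under $\mathcal P_{p^\epsilon}$, and with probability at most $\alpha$ under $\mathcal P_{g^\epsilon}$. Lemma~\ref{lem:tv} gives $m=\Omega(d^{j/(j+1)})$.
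\end{proof}

\section{Examples}
We use binary scores ($n=1$, $s_1=1$) that depend on one coordinate. The arguments are of the kind used in the classical moment problem~\cite{karlin}.

\subsection{How large can the gain be?}\label{sec:gain}
Let $k\ge2$, let $P$ be a polynomial of degree $k-1$, and put $p_1=\mathbf 1\{P\ge0\}$. If $a:=\E[p_1(Z)Z]\ne0$, then order $k$ is exact: $C_k(p)=W(p)$ for every $r$.

Indeed, let $g$ have the same statistics on $\T_k$. The edge statistic shows that $e=A_{1,1}(g)/a$ is a unit vector. The star with $j\le k-1$ leaves and all labels $1$ gives
\[
a^j\,\E[g_1(Z)H_j(\langle e,Z\rangle)]=a^j\,\E[p_1(Z)H_j(Z)].
\]
Hence $\E[g_1(Z)P(\langle e,Z\rangle)]=\E[P(Z)_+]$, which forces $g_1=p_1(\langle e,\cdot\rangle)$ almost everywhere.

The slab of Section~3 has $P(z)=z(z-1)$ and $a\ne0$. So \emph{for every fixed radius}, order three certifies confidence $0.6$ with $O(d^{2/3})$ samples. For comparison, slide an interval of mass $\pi_1$ from the left end of the line to the right end. Its first moment passes through $a$ while the interval is bounded, since the extreme values are attained only by half-lines. The indicator of that interval has the same statistics on $\T_2$ as $p$, so $C_2(p)\to0$ as $r\to\infty$. The CDF certificate and the gradient-based certificates of~\cite{mohapatra,levine,zhang} are valid bounds that depend only on these statistics. They are therefore at most $C_2(p)$, and certify a bounded radius even with unlimited data.

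\subsection{Does every rate occur?}
Fix any $r>0$. The slab is not a staircase, so the proof of Theorem~\ref{thm:main}(c) gives $C_1<C_2$ for it.

For $k\ge3$, let $P$ be monic with the $k-1$ roots $b,0,-b,\dots,-(k-3)b$. As $b\to\infty$, the function $p_1=\mathbf 1\{P\ge0\}$ tends to $\mathbf 1\{z\le0\}$ in $L^2$. For large $b$ we thus have $a\ne0$, and $W(p)$ is attained at some $v>0$. Choose points $z_1<\dots<z_k$, one in each open interval on which $P$ has constant sign. The divided-difference weights $\gamma_i=\prod_{j\ne i}(z_i-z_j)^{-1}$ have the same signs as the $P(z_i)$. Hence, for small $\epsilon>0$,
\[
g_1(z)=p_1(z)-\frac\epsilon{\Phi'(z)}\sum_i\gamma_i\mathbf 1\{z_i\le z\le z_i+\epsilon\}
\]
takes values in $[0,1]$. A divided difference on $k$ points vanishes on polynomials of degree at most $k-2$, and is positive on $L_v$. So $g$ has the same statistics as $p$ on $\T_{k-1}$, while $S_g(v)<W(p)$. Together with Section~\ref{sec:gain}, this gives $C_{k-1}(p)<W(p)=C_k(p)$.

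Finally, center the slab by taking $p_1=\mathbf 1\{|z|\ge1/2\}$. Its gradient vanishes, so every tree with an edge has statistic zero. The same holds for the indicator $g_1$ of a centered interval of equal mass. Since $W(g)<S_g(0)=S_p(0)=W(p)$, we have $C_\infty(p)<W(p)$. Thus every case of Theorem~\ref{thm:rates} occurs.

\section{Conclusion}
The noise vectors drawn for a smoothing certificate carry useful information even when there are far fewer of them than dimensions. Tree statistics turn this information into a sequence of certificates that begins with the CDF bound. Each is locally minimax optimal until there are enough samples for the next. The constants in~\eqref{eq:eta} are conservative, and we have not tested the method on trained networks. Sharper error allowances, and relaxations like~\eqref{eq:dual} at higher orders, would be the next steps toward practical use.

\section{Broader Impact}
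Stronger certificates can reduce the number of reliable predictions that a system must decline to make. They concern the stability of a confidence score, and do not show that the score is calibrated or that the prediction is correct.

\begin{thebibliography}{99}\small
\bibitem{balcan} M.-F. Balcan, E. Blais, A. Blum and L. Yang. Active property testing. FOCS, 2012.
\bibitem{cohen} J. Cohen, E. Rosenfeld and Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
\bibitem{damian} A. Damian, J. D. Lee and J. Bruna. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.
\bibitem{dgl} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{ettedgui} R. Ettedgui et al. Towards evading the limits of randomized smoothing: A theoretical analysis. arXiv:2206.01715, 2022.
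\bibitem{frieze} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica} 19, 1999.
\bibitem{karlin} S. Karlin and W. Studden. \emph{Tchebycheff Systems}. Interscience, 1966.
\bibitem{kong} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
\bibitem{kumar} A. Kumar, A. Levine, S. Feizi and T. Goldstein. Certifying confidence via randomized smoothing. NeurIPS, 2020. arXiv:2009.08061.
\bibitem{lecuyer} M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu and S. Jana. Certified robustness to adversarial examples with differential privacy. IEEE S\&P, 2019.
\bibitem{levine} A. Levine, A. Kumar, T. Goldstein and S. Feizi. Tight second-order certificates for randomized smoothing. arXiv:2010.10549, 2020.
\bibitem{li} L. Li, J. Zhang, T. Xie and B. Li. Double sampling randomized smoothing. ICML, 2022.
\bibitem{massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.
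\bibitem{mohapatra} J. Mohapatra, C.-Y. Ko, T.-W. Weng, P.-Y. Chen, S. Liu and L. Daniel. Higher-order certification for randomized smoothing. NeurIPS, 2020.
\bibitem{montanari} A. Montanari and A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996, 2022.
\bibitem{szegedy} C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.
\bibitem{talagrand} M. Talagrand. \emph{Mean Field Models for Spin Glasses}, Volume I. Springer, 2011.
\bibitem{troiani} E. Troiani et al. Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480, 2024.
\bibitem{zhang} J. Zhang and N. Frank. Higher-order certified robustness for regression. ICML, 2026. arXiv:2607.05536.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:base}}\label{app:base}
Suppose a class of events cuts out at most $\mathcal S$ subsets of any $m$ points. The Vapnik--Chervonenkis inequality~\cite[Theorem 12.5]{dgl} states that $\sup|\hat\PP-\PP|>\epsilon$ over the class with probability at most $8\mathcal Se^{-m\epsilon^2/32}$. Half-spaces have VC dimension $d+1$. By Sauer's lemma, the events $\{Y\ge j,\,L_v(Z)>t\}$ have $\mathcal S\le n(em/(d+1))^{d+1}$. So with probability at least $1-\alpha$, all their frequencies are accurate to within $\epsilon$. We have
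\[
S_p(v)=\sum_j(s_j-s_{j-1})\int_0^\infty\PP(Y\ge j,\,L_v(Z)>t)\,dt.
\]
On the event above, each integrand in the theorem is at most the corresponding integrand here. The difference is at most $\min\{2\epsilon,\PP(L_v>t)\}\le\min\{2\epsilon,e^{r^2}/t^2\}$, whose integral is $\sqrt{8\epsilon e^{r^2}}$. \qed

\section{Proof of Lemma~\ref{lem:tv}}\label{app:tv}
By~\eqref{eq:reg}, regularization multiplies $A_{y,j}$ by $(1-\epsilon)^{j+1}$ for $j\ge1$ and applies a fixed affine map to $A_{y,0}$. It therefore preserves the agreement of tree statistics. From now on, $p$ and $g$ denote the regularized profiles. They are at least $2\lambda$, where $\lambda=\epsilon/(2n+2)$. Their partial derivatives, in any orthonormal coordinates, are bounded in terms of $\epsilon$ and the number of differentiations. Constants $C$ may change from line to line and depend only on $q,n,k,\epsilon$. We may assume that $\zeta=m/d^{k/(k+1)}$ is below a small constant, since the lemma is otherwise trivial. In particular, $d\ge2$.

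We assign each coordinate a weight that measures how hard it is to discover. We then bound what the data reveal about the frame in terms of these weights, and finish with a second moment computation.

\subsection{Aligning the profiles}
Given weights $w\in\mathbb Z_{\ge0}^q$, say that a smooth function $\phi$ has \emph{grade} $J$ if $\E\,\partial^\beta\phi(Z)=0$ for every multi-index $\beta$ with $w\cdot\beta<J$. All functions below have derivatives of polynomial growth. So this condition says that the Hermite coefficients of $\phi$ with $w\cdot\beta<J$ vanish.

\begin{lemma}\label{lem:align}
After rotating $p$ and $g$ separately, there are weights $w$ such that, for all $y$ and $a$:
\begin{enumerate}
\item[(i)] $\partial_ap_y$ and $\partial_ag_y$ have grade $w_a-\iota$.
\item[(ii)] $\Delta_y:=g_y-p_y$ has grade $J_0$.
\end{enumerate}
For finite $k$, we have $1\le w_a\le\lceil k/2\rceil$, $\iota=1$ and $J_0=k$. For $k=\infty$, we have $w_a\in\{0,1\}$, $\iota=0$ and $J_0=2$.
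\end{lemma}
\begin{proof}
Let $k$ be finite and $k_0=\lfloor k/2\rfloor$. The vectors $u_\tau$ with $|\tau|\le k_0$ have the same Gram matrix for $p$ and $g$. After rotating $g$, they coincide. Let $V_i$ be the span of those with $|\tau|\le i$, so that $V_0=\{0\}$. Choose an orthonormal basis adapted to $V_0\subseteq\dots\subseteq V_{k_0}$. Call $e_a$ \emph{inner}, with weight $i$, if $e_a\in V_i\cap V_{i-1}^\perp$. Call it \emph{outer}, with weight $\lceil k/2\rceil$, if $e_a\perp V_{k_0}$.

Suppose $\beta$ involves only inner coordinates. Expand each basis vector of weight $i$ in the $u_\tau$ with $|\tau|\le i$, and apply~\eqref{eq:rec}. This gives two facts.
\begin{enumerate}
\item[(A)] If $w\cdot\beta+1\le k_0$, then the vector $(\E\,\partial^\beta\partial_ap_y)_a$ lies in $V_{w\cdot\beta+1}$, and likewise for $g$.
\item[(B)] The number $\E\,\partial^\beta p_y$ is a linear combination of statistics of trees with at most $w\cdot\beta+1$ vertices. The coefficients are the same for $g$.
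\end{enumerate}
For (i), let $w\cdot\beta<w_a-1$. Then $\beta$ involves only inner coordinates, and $w\cdot\beta+1\le w_a-1\le k_0$. Since $e_a\perp V_{w_a-1}$, the claim follows from (A).

For (ii), let $w\cdot\beta\le k-1$. If $\beta$ involves only inner coordinates, use (B). Otherwise $\beta=\beta'+e_a$ with $e_a$ outer and $w\cdot\beta'\le k_0-1$. Then $\beta'$ involves only inner coordinates, and (A) gives $\E\,\partial^\beta p_y=\E\,\partial^\beta g_y=0$.

For $k=\infty$, rotate $g$ so that all the $u_\tau$ coincide, and let $V$ be their span. Give weight $0$ to an orthonormal basis of $V$ and weight $1$ to one of $V^\perp$. If $w\cdot\beta=0$, the vector in (A) lies in $V$. This proves (i), and also (ii) for $w\cdot\beta=1$. For $w\cdot\beta=0$, the argument for (B) proves (ii).
\end{proof}

These rotations do not change $\mathcal P_p$ or $\mathcal P_g$. If all weights vanish, (ii) gives $p=g$. We may thus assume that some weight is positive.

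\subsection{A correlation bound}
For frames $U,U'$ with overlap $Q=U^\top U'$, put
\[
N(U,U')=\max_{a,b:\ w_a+w_b>0}|Q_{ab}|^{1/(w_a+w_b)}\le1.
\]
Then $|Q_{ab}|\le N^{w_a+w_b}$ for all $a,b$, with the convention $0^0=1$.

\begin{lemma}\label{lem:prod}
Let $\phi_1,\phi_2$ have grades $J_1,J_2\ge0$, put $J=J_1+J_2$, and let $\psi$ be smooth with bounded derivatives and $|\psi|\le1-\lambda$. Fix frames $U^1,\dots,U^{L+2}$ and put $\xi^l=(U^l)^\top Z$. Then
\[
\Big|\E\,\phi_1(\xi^1)\phi_2(\xi^2)\prod_{l=3}^{L+2}\psi(\xi^l)\Big|\le C'(L+2)^{2J}(1-\lambda)^L\max_{l<l'}N(U^l,U^{l'})^J.
\]
The constant $C'$ depends only on $q,w,J,\lambda$ and on bounds for the derivatives of order at most $2J$, in $L^2$ for $\phi_1,\phi_2$ and uniform for $\psi$.
\end{lemma}
\begin{proof}
For $t\in[0,1]$, replace $\xi^l_a$ by $t^{w_a}\xi^l_a+\sqrt{1-t^{2w_a}}\,G^l_a$, with independent standard Gaussians $G^l_a$. Let $\Psi$ be the product in the statement and $F(t)$ its expectation after this replacement. Averaging over $G^l$ multiplies the Hermite coefficient at $\beta$ of the $l$th factor by $t^{w\cdot\beta}$. Cauchy--Schwarz on the first two factors therefore gives $F(t)=O(t^J)$ as $t\to0$.

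Each block still has identity covariance. The covariance between coordinates $(l,a)$ and $(l',b)$ of different blocks is $t^{w_a+w_b}Q^{ll'}_{ab}$, where $Q^{ll'}=(U^l)^\top U^{l'}$. The Gaussian interpolation formula, which also holds for singular covariances, gives
\[
F'(t)=\sum_{l<l'}\ \sum_{a,b:\ w_a+w_b>0}(w_a+w_b)\,t^{w_a+w_b-1}\,Q^{ll'}_{ab}\ \E\,\partial_{l,a}\partial_{l',b}\Psi.
\]
Iterating shows that $F$ is smooth on $[0,1]$. Its derivatives of order below $J$ vanish at $0$, so $|F(1)|\le\sup|F^{(J)}|$.

The derivative $F^{(J)}$ is a sum of at most $C'(L+2)^{2J}$ terms with bounded coefficients. Each term contains a product of overlap entries and the power $t^{\omega-J}$, where $\omega$ is the sum of $w_a+w_b$ over those entries. Differentiating a polynomial never creates a negative power, so $\omega\ge J$. The product of overlap entries is thus at most $\max N^J$ in absolute value. Each term also contains the expectation of a derivative of $\Psi$ of order at most $2J$. At least $L-2J$ copies of $\psi$ are not differentiated, so Cauchy--Schwarz bounds this expectation by $C'(1-\lambda)^{L-2J}$.
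\end{proof}

\subsection{Overlaps under the posterior}
Let $h\ge\lambda$ be a profile that satisfies (i) and has derivative bounds of the same kind as $p$ and $g$. Draw $m'$ samples from $\mathcal P_h$. Given these, draw $U^1,U^2,\dots$ independently from the posterior distribution of the frame. Write $\E_{m'}$ for the expectation, $Q=(U^1)^\top U^2$ and $N=N(U^1,U^2)$. Define $\norm X_j=\max_{0\le m'\le m}(\E_{m'}|X|^j)^{1/j}$.

\begin{lemma}\label{lem:overlap}
For every integer $P\ge1$,
\[
\norm N_P\le C\Big((P/d)^{1/(2k+2)}+\sqrt{m/d}\Big)\quad\text{if }k<\infty,\qquad\norm N_P\le C(P/d)^{1/4}\quad\text{if }k=\infty.
\]
\end{lemma}
\begin{proof}
Fix $a,b$ with $\omega=w_a+w_b>0$, and an even integer $j\ge2$.

\emph{Integration by parts.} Hold $U^2$ fixed. For $1\le i<i'\le d$, let $D_{ii'}$ differentiate a function of $U^1$ along the rotation generated by $E_{ii'}=e_ie_{i'}^\top-e_{i'}e_i^\top$. Put $\mathcal D=\sum_{i<i'}(D_{ii'}Q_{ab})D_{ii'}$. Since $\sum_{i<i'}E_{ii'}^2=-(d-1)I$, we have $\sum D_{ii'}^2Q_{ab}=-(d-1)Q_{ab}$. Invariance of the uniform measure on frames then gives, for smooth $F$,
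\begin{equation}\label{eq:ibp}
(d-1)\int Q_{ab}F\,dU^1=\int\mathcal DF\,dU^1.
\end{equation}
The operator $\mathcal D$ differentiates along the rotation generated by $U^2_b(U^1_a)^\top-U^1_a(U^2_b)^\top$, where subscripts denote columns. Hence
\[
\mathcal DQ_{ab}=1-Q_{ab}^2,\qquad\mathcal D\xi^1_c=\mathbf 1\{c=a\}\,\xi^2_b-Q_{cb}\,\xi^1_a.
\]

\emph{Removing one sample.} Let $\ell(U)=\prod_{i\le m'}h_{Y_i}(U^\top Z_i)$ and $\mathcal Z=\int\ell(U)\,dU$. The joint density of $U^1,U^2$ and the data is $\ell(U^1)\ell(U^2)/\mathcal Z$, with respect to uniform, Gaussian and counting measure. Apply~\eqref{eq:ibp} to $F=Q_{ab}^{j-1}\ell(U^1)$, multiply by $\ell(U^2)/\mathcal Z$, and integrate over $U^2$ and the data. The $m'$ factors of $\ell(U^1)$ contribute equally.

Call the differentiated sample $(Z,y)$. Then $\mathcal Z=\mathcal Z_-\,\hat h_y(Z)$, where $\mathcal Z_-$ is the normalizer for the other $m'-1$ samples and $\hat h_y(Z)$ is the mean of $h_y(U^\top Z)$ under their posterior. We obtain
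\begin{equation}\label{eq:cavity}
(d-1)\E_{m'}Q_{ab}^j=(j-1)\E_{m'}\big[Q_{ab}^{j-2}(1-Q_{ab}^2)\big]+m'\,\E_{m'-1}\big[Q_{ab}^{j-1}\Lambda\big],
\end{equation}
where the last term is absent if $m'=0$, and
\[
\Lambda=\sum_y\E_Z\Big[\Big(\xi^2_b\,\partial_ah_y(\xi^1)-\sum_cQ_{cb}\,\xi^1_a\,\partial_ch_y(\xi^1)\Big)\frac{h_y(\xi^2)}{\hat h_y(Z)}\Big].
\]
Here $Z$ is independent of the frames and of the other samples.

\emph{Bounding $\Lambda$.} Since $\lambda\le\hat h_y\le1$, the series $1/\hat h_y=\sum_{L\ge0}(1-\hat h_y)^L$ converges uniformly. Its $L$th term is the average of $\prod_{l=3}^{L+2}(1-h_y(\xi^l))$ over $U^3,\dots,U^{L+2}$. We can therefore apply Lemma~\ref{lem:prod} with $\psi=1-h_y$.

To find the grades, note that $w\cdot\beta<w_a$ forces $\beta_a=0$. In that case, Gaussian integration by parts gives $\E\,\partial^\beta(z_a\phi)=\E\,\partial^\beta\partial_a\phi$. It now follows from (i) that
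\[
\partial_ah_y,\qquad z_bh_y,\qquad z_a\partial_ch_y\qquad\text{have grades}\qquad w_a-\iota,\qquad w_b-\iota,\qquad(w_a-\iota-w_c)_+.
\]
For the first part of $\Lambda$, take $\phi_1=\partial_ah_y$ and $\phi_2=z_bh_y$. This gives the power $\omega-2\iota$ of $\max N$. For the second part, take $\phi_1=z_a\partial_ch_y$ and $\phi_2=h_y$, and use $|Q_{cb}|\le N^{w_c+w_b}$. This gives a power of at least $\omega-\iota\ge\omega-2\iota$.

Bound the maximum over pairs of frames by the sum. Every pair has the same law, and $\sum_L(L+2)^C(1-\lambda)^L<\infty$. H\"older's inequality then gives
\[
\big|\E_{m'-1}[Q_{ab}^{j-1}\Lambda]\big|\le C\norm{Q_{ab}}_j^{j-1}\lVert N^{\omega-2\iota}\rVert_j.
\]
Insert this in~\eqref{eq:cavity} and maximize over $m'$. With $\rho=\norm{Q_{ab}}_j$, we get $(d-1)\rho^2\le j+Cm\rho\lVert N^{\omega-2\iota}\rVert_j$. Thus
\begin{equation}\label{eq:step}
\norm{Q_{ab}}_j\le C\Big(\sqrt{j/d}+\frac md\,\lVert N^{\omega-2\iota}\rVert_j\Big).
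\end{equation}

\emph{Solving the recursion.} Increasing $P$ by at most a constant factor, we may assume that it is a multiple of $2\,(2\max_aw_a)!$. Put $\nu=\norm N_P\le1$. We have $N^P\le\sum|Q_{ab}|^{P/(w_a+w_b)}$, summed over pairs with $w_a+w_b>0$. So some pair satisfies $\nu^\omega\le q\norm{Q_{ab}}_{P/\omega}$. Apply~\eqref{eq:step} to this pair with $j=P/\omega$:
\[
\nu^\omega\le C\Big(\sqrt{P/d}+\frac md\,\nu^{\omega-2\iota}\Big).
\]
For finite $k$ we have $\iota=1$ and $\omega\le k+1$. So either $\nu^{k+1}\le2C\sqrt{P/d}$ or $\nu^2\le2Cm/d$. For $k=\infty$ we have $\iota=0$ and $\omega\le2$. Since $m/d=\zeta$ is small, the last term can be absorbed, and $\nu^2\le2C\sqrt{P/d}$.
\end{proof}

\subsection{Completing the proof}
Put $p^{(t)}=p+t\Delta$ for $0\le t\le1$. By the triangle inequality over $\lceil1/\lambda\rceil$ steps, it suffices to compare $p^{(t)}$ with $p^{(t+s)}$ for $0<s\le\lambda$. Let $\theta=(n+1)\lambda$ and $h_y=(p^{(t)}_y-\lambda)/(1-\theta)$. Then $h$ meets the assumptions of Lemma~\ref{lem:overlap}, uniformly in $t$, and
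\[
p^{(t)}_y=(1-\theta)h_y+\theta\,\frac1{n+1},\qquad p^{(t+s)}_y=(1-\theta)h_y+\theta\,\frac{1+s\Delta_y/\lambda}{n+1}.
\]
Both are mixtures of two profiles, because $|\Delta_y|\le1$ and $\sum_y\Delta_y=0$. Reveal which component produced each sample. This can only increase the total variation distance.

The revealed choices and the $m'$ samples from $h$ have the same law in both models, so we condition on them. In the first model, the other $m-m'$ samples are independent Gaussian points with independent uniform levels. In the second, their density relative to the first is the posterior mean of $\prod_i\big(1+s\Delta_{Y_i}(U^\top Z_i)/\lambda\big)$. The conditional $\chi^2$ divergence is therefore the mean of $(1+K)^{m-m'}-1$ over two posterior draws $U^1,U^2$, where
\[
K=\frac{s^2}{\lambda^2(n+1)}\sum_y\E_Z\big[\Delta_y(\xi^1)\Delta_y(\xi^2)\big].
\]
By (ii) and Lemma~\ref{lem:prod} with $L=0$, we have $|K|\le CN^{2J_0}$. For finite $k$ and every integer $j\ge1$, Lemma~\ref{lem:overlap} gives
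\[
\norm{mK}_j\le Cm\norm N_{2kj}^{2k}\le Cm\Big((j/d)^{k/(k+1)}+(m/d)^k\Big)\le C(j\zeta+\zeta^{k+1})\le Cj\zeta.
\]
For $k=\infty$, it gives $\norm{mK}_j\le Cm\norm N_{4j}^4\le Cj\zeta$ as well. Since $\zeta$ is small and $j!\ge(j/e)^j$,
\[
\E\chi^2\le\max_{m'\le m}\E_{m'}e^{m|K|}-1\le\sum_{j\ge1}\frac{(Cj\zeta)^j}{j!}\le C\zeta.
\]
The total variation distance is at most $\frac12\E\sqrt{\chi^2}\le C\sqrt\zeta$. \qed

\end{document}
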